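\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tor}[1]{\lvert #1\rvert_{\mathbb T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Dens}{Dens}
\DeclareMathOperator{\re}{Re}

\title{On the number of Cartesian lines needed in each direction\\ for anisotropic total variation regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

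\begin{document}
\maketitle

\begin{abstract}
This paper asks how far horizontal Fourier lines can replace vertical ones when an $N\times N$ image is recovered by anisotropic total variation minimization. Suppose that every column has at most $s_1$ jumps, at least $N/M_1$ apart, and every row has at most $s_2$ jumps, at least $N/M_2$ apart. Up to $\log$ factors, $s_1$ horizontal and $s_2$ vertical lines are known to suffice. We prove that once the number of vertical lines falls below a small multiple of $s_2$, one needs at least a constant times $\max\{s_1,s_1^{1/3}M_2^{2/3}\}$ horizontal lines, however they are chosen. Conversely, up to $\log$ factors, this many horizontal lines stably recover all such images with no vertical lines at all. The feasible pairs of line counts therefore form a staircase with three corners. For bounded sparsity and no separation, the optimal number of parallel lines has order exactly $N^{2/3}$, although $O(\log N)$ lines suffice to recover the columns one at a time.
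\end{abstract}

\section{Introduction}
Since the work of Cand\`es, Romberg and Tao \cite{CRT}, total variation minimization has been a standard way to recover a piecewise constant image from part of its Fourier transform. In Magnetic Resonance Imaging (MRI), Fourier coefficients are usually acquired a whole line at a time \cite{Lustig}, so the cost of a scan is the number of lines. Poon \cite{Poon} analysed sampling along horizontal lines indexed by a set $\Omega_1$ together with vertical lines indexed by a set $\Omega_2$. For exact data, her result can be put as follows.

\begin{theorem}[\cite{Poon}]\label{thm:poon}
Let each column of $x\in\bbC^{N\times N}$ have at most $s_1$ jumps, at least $N/M_1$ apart, and let the jumps of the columns show $T_1$ different sign patterns. Define $s_2,M_2,T_2$ likewise for the rows. For $i=1,2$, draw $\Omega_i$ uniformly from a suitable band of $O(M_i)$ lowest frequencies, with
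$$
\abs{\Omega_i}\gtrsim\max\{\log^2(T_iM_i/\epsilon),\ s_i\log(T_is_i/\epsilon)\log(T_iM_i/\epsilon)\}.
$$
Then anisotropic total variation minimization returns $x$ with probability at least $1-\epsilon$.
\end{theorem}

Two features of this statement call for a closer look.

\paragraph{1. Either family of lines determines the image.} The horizontal lines give the Fourier coefficients on $\Omega_1$ of every column. Once the zero frequency is added, these determine the columns \cite{Poon1d}. The vertical lines then carry no further information about $x$. They enter the proof because the regularizer has two terms, and each term is given its own dual certificate.

\paragraph{2. Often only one family is available.} A standard two dimensional Cartesian scan has a single readout direction, so its lines are parallel, and Theorem \ref{thm:poon} does not apply. The reconstruction nevertheless commonly penalizes differences in both directions.

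\medskip
This leads to the question studied here: \emph{if the apparently redundant vertical lines are removed, wholly or in part, how many horizontal lines must be added?}

\subsection{This paper's contribution}
We answer this question up to $\log$ factors, for all sparsities and separations. The number of horizontal lines jumps from $s_1$ to
$$
\max\{s_1,\ s_1^{1/3}M_2^{2/3}\},
$$
which combines the sparsity of the columns with the separation in the \emph{rows}. Keeping a small fraction of the $s_2$ vertical lines saves nothing. The lower bound loses no logarithm, and it holds for one explicit image even if the lines are chosen with knowledge of that image. The upper bound holds for all images at once and allows noise. The result is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\subsection{Related works -- parallel lines and trigonometric approximation}
Parallel lines have been studied for $\ell^1$ minimization in the pixel basis or a wavelet basis by Bigot, Boyer and Weiss \cite{BBW1,BBW2}, Adcock, Boyer and Brugiapaglia \cite{ABB}, and Monajemi and Donoho \cite{MD}. In the pixel basis the problem splits into one problem per column, which is not so for total variation. Holler and Wirth \cite{HW} proved recovery by anisotropic total variation from a square of low frequencies, whose side is of the order of the inverse separation. Their images have edges on a grid and satisfy a sign condition. We assume neither. We know of no earlier lower bound for total variation with Cartesian lines that exceeds the sparsity by a power of $N$. Polynomial losses of a different origin are known for Gaussian measurements \cite{CX,Oymak}.

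Our exponent is related to a classical fact. A periodic function with a corner can be approximated uniformly by $m$ well chosen harmonics with error of order $m^{-3/2}$. This is due to Maiorov \cite{Maiorov}, following Ismagilov \cite{Ismagilov}; see also \cite{Belinskii}. We do not use these theorems, but we borrow from this literature the scheme of keeping all low frequencies and a random part of each higher dyadic band.

Two further tools come from earlier work. Lemma \ref{lem:band} adapts the use of Maurey's empirical method by Bourgain \cite{Bourgain} and Haviv and Regev \cite{HR}. Its consequence \eqref{eq:nsp}, and hence the two-direction case of our upper bound, is essentially known from \cite{HR} and \cite{Poon}. Lemma \ref{lem:bars} uses a reproducing filter of Harchaoui, Juditsky, Nemirovski and Ostrovskii \cite{HJNO}, as presented in \cite[Proposition 2.2]{Ost}. We include proofs of both lemmas.

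\subsection{Notation}
Vectors in $\bbC^N$ are indexed by $\bbZ/N\bbZ$. Frequencies are represented in $[N]=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$. We write $e(\theta)=e^{2\pi\mathrm i\theta}$, and $\tor\theta$ for the distance from $\theta$ to $\bbZ$. For $h\in\bbC^N$ and $\Lambda\subset[N]$, put
$$
\widehat h(k)=\sum_t h(t)e(-kt/N),\qquad \nm{\widehat h}_\Lambda^2=\sum_{k\in\Lambda}\abs{\widehat h(k)}^2,\qquad Dh(t)=h(t)-h(t-1).
$$
Then $\widehat{Dh}(k)=d_k\widehat h(k)$, where $d_k=1-e(-k/N)$ satisfies
\begin{equation}\label{eq:dk}
4\abs k/N\le\abs{d_k}\le 2\pi\abs k/N,\qquad k\in[N].
\end{equation}
The same notation is used for the unnormalized two dimensional transform of an image $z=(z(t,j))_{t,j}$. The $j$th column of $z$ is $z_j$. The operators $D_1$ and $D_2$ apply $D$ to each column and to each row respectively, and
$$
\nm z_{TV}=\nm{D_1z}_1+\nm{D_2z}_1 .
$$
Norms of images are entrywise, $(u\otimes v)(t,j)=u(t)v(j)$, and $\sgn a=a/\abs a$ with $\sgn0=0$. The letters $c,C$ and the constants implied by $\lesssim$ are positive and absolute, and may change from line to line.

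\section{Key concepts}
Throughout, $12\le s_i\le M_i\le N$ for $i=1,2$. A \emph{jump} of a vector $h$ is a point of the support of $Dh$.

\begin{definition}[Image class]
The class $\cX=\cX(s_1,s_2,M_1,M_2)$ consists of all $x\in\bbC^{N\times N}$ with the following two properties. Each column has at most $s_1$ jumps, at cyclic distance at least $N/M_1$ from one another. Each row has at most $s_2$ jumps, at cyclic distance at least $N/M_2$ from one another. For an arbitrary image we put $\sigma(x)=\inf_{x'\in\cX}\nm{x-x'}_{TV}$.
\end{definition}

Taking $M_i=N$ imposes no separation.

\begin{definition}[Recovery problem]
Given $\Omega_1,\Omega_2\subset[N]$, possibly empty, let
$$
\Omega=\{(0,0)\}\cup(\Omega_1\times[N])\cup([N]\times\Omega_2).
$$
For data $\xi$ and a noise level $\eta\ge0$, we consider
\begin{equation}\label{eq:P}
\min_{z\in\bbC^{N\times N}}\nm z_{TV}\quad\text{subject to}\quad\nm{\widehat z-\xi}_\Omega\le\eta .
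\end{equation}
The pair $(\Omega_1,\Omega_2)$ \emph{recovers} $x$ if $x$ is the only solution when $\xi=\widehat x$ and $\eta=0$.
\end{definition}

\begin{definition}[Variable density lines]
For a positive integer $m$, we write $\Lambda\sim\Dens(m)$ if $\Lambda\subset[N]$ contains every $k$ with $\abs k\le m$, and contains each other $k$ independently with probability $\max\{m^2/k^2,\,m/N\}$.
\end{definition}

Inverse square densities were used for pointwise sampling by Krahmer and Ward \cite{KW}.

\section{Main theorem}\label{sec:main}
Let
$$
\kappa_1=\max\{s_1,\ s_1^{1/3}M_2^{2/3}\},\qquad\kappa_2=\max\{s_2,\ s_2^{1/3}M_1^{2/3}\}.
$$

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following statements hold, as well as those obtained by exchanging the indices $1$ and $2$.
\begin{itemize}
\item[(a)] There is an image $x\in\cX$, with entries in $\{-1,0,1\}$, which is not recovered by any pair with
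$$
\abs{\Omega_1}\le c\,\kappa_1,\qquad\abs{\Omega_2}\le c\,s_2 .
$$
In fact, for any such pair and any $\xi$ and $\eta$, no real image $z$ with $\nm{z-x}_\infty<1/2$ solves \eqref{eq:P}.

\item[(b)] Let $\Omega_2=\emptyset$ and $\Omega_1\sim\Dens(m_1)$, where
$$
m_1\ge C\big(s_1^{1/3}M_2^{2/3}\log s_1+s_1\log^2s_1\,\log N\big).
$$
With probability at least $1-1/m_1$, we have $\abs{\Omega_1}\le12m_1$ and the following holds. For all $x\in\bbC^{N\times N}$ and all $\xi,\eta$ with $\nm{\widehat x-\xi}_\Omega\le\eta$, every solution $x^\sharp$ of \eqref{eq:P} satisfies
\begin{equation}\label{eq:error}
\nm{D_1(x^\sharp-x)}_1+N^{-1/2}\nm{x^\sharp-x}_2\lesssim\eta+\sigma(x).
\end{equation}
In particular, every $x\in\cX$ is recovered.

\item[(c)] Let $\Omega_i\sim\Dens(m_i)$ with $m_i\ge Cs_i\log^2s_i\,\log N$ for $i=1,2$. With probability at least $1-1/m_1-1/m_2$, we have $\abs{\Omega_i}\le12m_i$ for $i=1,2$, and \eqref{eq:error} holds in the same sense.
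\end{itemize}
\end{theorem}

\subsection{Remarks on the main result}

\paragraph{A staircase with three corners:} By (a), a pair which recovers all of $\cX$ satisfies
$$
\abs{\Omega_1}>c\kappa_1,\qquad\text{or}\qquad\abs{\Omega_2}>c\kappa_2,\qquad\text{or}\qquad\abs{\Omega_1}>cs_1\ \text{ and }\ \abs{\Omega_2}>cs_2 .
$$
By (b) and (c), each of the corners $(\kappa_1,0)$, $(0,\kappa_2)$ and $(s_1,s_2)$ is attained up to $\log$ factors. If $s_1$ is bounded and $M_2\ge\log^{3/2}N$, the bounds for parallel lines match up to a constant. The optimal number then has order $M_2^{2/3}$, which is $N^{2/3}$ in the absence of separation.

\paragraph{The origin of the exponent:} Informally, a vertical bar of width $w=N/M_2$ and profile $u$ has total variation $w\nm{Du}_1+2\nm u_1$. If $u$ changes sign, the second term can be lowered by perturbing $u$ near its jumps. To exclude this, the sampled harmonics must approximate a primitive of $\sgn u$ to within $O(w)$. On the unit circle, this means approximating a zigzag with slopes $\pm M_2$ and $s_1$ corners to within $O(1)$. With $m$ harmonics, the error is about $M_2s_1^{1/2}m^{-3/2}$.

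\paragraph{The loss is caused by the regularizer:} Replace the objective by $\nm{D_1z}_1+\lambda\nm{D_2z}_1$, where $0\le\lambda\le1$. In the proof of (b), the vector $g$ is then multiplied by $\lambda$, so (b) holds with $\lambda M_2$ in place of $M_2$ in the condition on $m_1$. Thus $O(s_1\log^2s_1\log N)$ parallel lines suffice whenever $\lambda\le s_1/M_2$. For exact data, $\lambda=0$ is reconstruction column by column.

\paragraph{Low frequencies are necessary:} Let $N$ be even, and let $u_0$ equal $1$ on $[0,N/2)$ and $-1$ on $[N/2,N)$. Then $\abs{\widehat{Du_0}(k)}=4$ for odd $k$. Proposition \ref{prop:necessary} shows that a pair with $\abs{\Omega_2}\le cs_2$ which recovers $\cX$ must have $k$ or $-k$ in $\Omega_1$ for every odd $k$ with $0<k<\sqrt{M_2/32}$. So if $M_2>32$, a set of $m$ parallel lines drawn uniformly from $[N]$ succeeds with probability at most $2m/N$, even without noise.

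\paragraph{Dependence on $N$ cannot be removed:} For fixed $s_i,M_i,T_i$, the bounds of Theorem \ref{thm:poon} do not depend on $N$. Nothing of this kind is true for parallel lines, even for a $2\times2$ checkerboard.

\begin{proposition}\label{prop:checker}
Let $N\ge4$ be even and $x=u_0\otimes u_0$. The pair $\Omega_1=\Omega_2=\{-1,0,1\}$ recovers $x$. If $(\Omega_1,\emptyset)$ recovers $x$, then $\abs{\Omega_1}\ge(1-o(1))\log_2\log N$ as $N\to\infty$.
\end{proposition}

\section{Proof}\label{sec:proof}
Without vertical lines, a subgradient of $\nm{D_2\,\cdot}_1$ need not lie in the span of the measurements. We treat it as a perturbation of the problems for the individual columns. Lemma \ref{lem:cert} constructs a subgradient whose columns are small and have small variation, and Proposition \ref{prop:1d} shows that such vectors nearly annihilate the unmeasured frequencies. For the lower bound, we construct a direction of descent in the kernel of the measurements.

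\subsection{Sufficient conditions}

\begin{lemma}[A regular subgradient]\label{lem:cert}
For every $x\in\cX$ there is $g\in\bbC^{N\times N}$ such that
\begin{equation}\label{eq:subgrad}
\nm{D_2(x+h)}_1\ge\nm{D_2x}_1+\re\ip hg\qquad\text{for all }h\in\bbC^{N\times N},
\end{equation}
and whose columns satisfy $\nm{g_j}_\infty\le10M_2/N$ and $\nm{Dg_j}_1\le600s_1M_2/N$.
\end{lemma}

\begin{proof}
Let $w=\lceil N/M_2\rceil$ and extend the rows periodically to $\bbZ$. The jumps of each row are then at least $w$ apart. Let $\psi(y)=\cos^2(\pi y)$ for $\abs y\le1/2$ and $\psi(y)=0$ otherwise, and define
$$
q(t,j)=\sum_{i\in\bbZ}\sgn\big(D_2x(t,i)\big)\,\psi\Big(\frac{j-i}w\Big).
$$
At most one term is nonzero. So $\nm q_\infty\le1$ and $q=\sgn D_2x$ on the support of $D_2x$, and $g=D_2^*q$ satisfies \eqref{eq:subgrad}. Explicitly,
\begin{equation}\label{eq:g}
g(t,j)=\sum_{i}\sgn\big(D_2x(t,i)\big)\,\chi(j-i),\qquad\chi(y)=\psi\Big(\frac yw\Big)-\psi\Big(\frac{y+1}w\Big).
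\end{equation}
Here $\abs\chi\le\pi/w$ and $\abs{\chi'}\le2\pi^2/w^2$. Only jumps with $\abs{i-j}\le w$ contribute, and each row has at most three of these. Hence $\nm g_\infty\le3\pi/w\le10M_2/N$.

Fix $t$ and $j$, and consider the rows $r=x(t,\cdot)$ and $r'=x(t-1,\cdot)$. Let $\nu=\nu(t)$ be the number of integers in $[j-2w,j+2w]$ at which they differ. We claim that
\begin{equation}\label{eq:local}
\abs{g(t,j)-g(t-1,j)}\le12\pi^2\nu/w^2 .
\end{equation}
If $2\nu\ge w$, this follows from the bound on $\nm g_\infty$.

Suppose that $2\nu<w$. Call a jump $i$ of $r$ and a jump $i'$ of $r'$ \emph{partners} if $\abs{i-i'}\le\nu$ and $Dr(i)=Dr'(i')$. By separation, a jump has at most one partner. Let $i$ be a jump of $r$ with $\abs{i-j}\le w$. Since $\nu+1\le w$, the intervals $[i-\nu-1,i-1]$ and $[i,i+\nu]$ lie in $[j-2w,j+2w]$, and $r$ is constant on each. Each has $\nu+1$ points, so they contain points $l_-$ and $l_+$, respectively, at which $r'=r$. Thus
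$$
r'(l_+)-r'(l_-)=Dr(i)\ne0 .
$$
All jumps of $r'$ in $(l_-,l_+]$ lie in $[i-\nu,i+\nu]$. Since $2\nu<w$, there is exactly one, and it is a partner of $i$. The same argument applies with $r$ and $r'$ exchanged.

The jumps which contribute to \eqref{eq:g} in the two rows therefore belong to at most six disjoint pairs of partners. Each pair contributes at most $2\pi^2\nu/w^2$ to the difference, which proves \eqref{eq:local}.

Finally, each column of $x$ has at most $s_1$ jumps, so $\sum_t\nu(t)\le(4w+1)s_1\le5ws_1$. Summing \eqref{eq:local} over $t$ gives $\nm{Dg_j}_1\le60\pi^2s_1/w\le600s_1M_2/N$.
\end{proof}

The next lemma treats one band of frequencies. It is important that its logarithmic factors involve neither $K$ nor $N$.

\begin{lemma}\label{lem:band}
Let $K$ be a positive integer, $I\subset[N]\cap[-K,K]$ and $0<\delta\le1$. Let $\Lambda\subset I$ contain each point independently with probability at least $\delta$. With probability at least $1-1/(8K)$, the following holds. For all $s\ge12$, all $a\in\bbC^I$ with $\nm a_\infty\le s$ and $\nm a_2^2\le sK$, and all $z\in\bbC^N$,
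$$
\frac1K\sum_{k\in I}\abs{a_k}\abs{\widehat z(k)}\lesssim\sqrt{\frac s{\delta K}}\Big(\log s\,\sqrt{\log(s/\delta)}\,\nm z_1+\nm{\widehat z}_\Lambda\Big).
$$
\end{lemma}

\begin{proof}
The conclusion persists when $\Lambda$ is enlarged, so assume that all probabilities equal $\delta$. Normalize $\nm z_1=1$, and let $f=\widehat z|_I$. Note that $\abs I\le3K$. For a vector $b$, let $b^*(j)$ be the $j$th largest modulus of its entries, taken to be zero if $j$ exceeds its length.

\emph{Step 1: a small set of atoms.} Let $\cA$ consist of the at most $28K$ vectors
$$
\big(3\zeta\,e(-kl/(7K))\big)_{k\in I},\qquad\zeta^4=1,\quad l=0,\dots,7K-1.
$$
For $b\in\bbC^I$, put $P(\theta)=\sum_k\overline{b_k}e(-k\theta)$. Bernstein's inequality $\nm{P'}_\infty\le2\pi K\nm P_\infty$ gives $\nm P_\infty\le2\max_l\abs{P(l/(7K))}$. As $2\sqrt2\le3$, it follows that
$$
\re\ip fb\le\nm P_\infty\le\max_{\alpha\in\cA}\re\ip\alpha b .
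$$
So $f$ lies in the convex hull of $\cA$.

\emph{Step 2: a bound on $f^*$.} For $1\le j\le\abs I$, put $\ell_j=\log(9K/(\delta j))$ and $\ell_j'=\log(9K/j)$. Both exceed $1$. We show that, with the stated probability, for all $z$ and $j$,
\begin{equation}\label{eq:rearr}
f^*(j)\lesssim\sqrt{\frac{\ell_j\ell_j'}{\delta j}}+(f|_\Lambda)^*(\lceil\delta j/8\rceil).
\end{equation}
Fix $j$, write $y=\delta j$, and let $C_1$ be a large constant. If $y\le C_1\ell_j$, then \eqref{eq:rearr} follows from $\nm f_\infty\le1$.

Otherwise, let $n=\lfloor y/(C_1\ell_j)\rfloor$, so that $y/(2C_1\ell_j)\le n\le K$. Let $\cA_n$ be the set of averages of $n$ elements of $\cA$, with repetition allowed. If $C_1$ is large enough, then
$$
\log\abs{\cA_n}\le\log\binom{28K+n}n\le n\log\frac{80K}n\le\frac y{C_1\ell_j}\big(\ell_j+\log(18C_1\ell_j)\big)\le\frac y{32}.
$$
For each $f'\in\cA_n$, fix a set $T(f')$ indexing its $\lceil j/2\rceil$ largest entries in modulus. By Chernoff's bounds, $\abs{T(f')\cap\Lambda}<y/4$ has probability at most $e^{-y/16}$, and $\abs\Lambda>6\delta K$ has probability at most $e^{-\delta K}\le e^{-y/3}$. So, except with probability $2e^{-y/32}$,
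\begin{equation}\label{eq:event}
\abs\Lambda\le6\delta K\qquad\text{and}\qquad\abs{T(f')\cap\Lambda}\ge y/4\quad\text{for all }f'\in\cA_n .
\end{equation}
Since $y>C_1\ell_j>C_1$, we have $y(1+\log C_1)\ge y+C_1\log y>C_1\log(9K)$. Hence $y\ge64\log(9K)$ for large $C_1$. The failure probabilities, summed over $j$, are therefore at most $6K/(9K)^2\le1/(8K)$.

Fix $\Lambda$ satisfying \eqref{eq:event}. By Step 1, there is a distribution on $\cA$ with mean $f$. Let $f'$ be the average of $n$ independent samples from it, and put
$$
\tau=6\sqrt{\log(576K/j)/n}\lesssim\sqrt{\ell_j\ell_j'/y},\qquad E=\{k\in I:\abs{f'(k)-f(k)}>\tau\}.
$$
By Hoeffding's inequality for the real and imaginary parts, each $k$ lies in $E$ with probability at most $4e^{-n\tau^2/36}=j/(144K)$. The expectations of $\abs E$ and $\abs{E\cap\Lambda}$ are thus at most $j/48$ and $y/24$. By Markov's inequality, some realization has $\abs E\le j/2$ and $\abs{E\cap\Lambda}\le y/8$.

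For this realization, at least $\lceil j/2\rceil$ entries of $f'$ have modulus at least $f^*(j)-\tau$, and so all entries in $T(f')$ do. Consequently $\abs f\ge f^*(j)-2\tau$ on $(T(f')\cap\Lambda)\setminus E$, which has at least $y/8$ points. This proves \eqref{eq:rearr}.

\emph{Step 3: summation.} We insert \eqref{eq:rearr} into $\sum_k\abs{a_k}\abs{f(k)}\le\sum_ja^*(j)f^*(j)$. Each value of $\lceil\delta j/8\rceil$ occurs at most $9/\delta$ times. By Cauchy--Schwarz, the second term of \eqref{eq:rearr} contributes $\lesssim\sqrt{sK/\delta}\,\nm{\widehat z}_\Lambda$.

For the first term, let $J=K/s$ and $L=\sqrt{\log(9s)\log(9s/\delta)}$. Then $\sqrt{\ell_j\ell_j'}$ is at most $L(1+\log(J/j))$ for $j\le J$, and at most $L$ for $j>J$. Using $\nm a_\infty$ in the first range and $\nm a_2$ in the second, the contribution is at most a constant times
$$
\frac{sL}{\sqrt\delta}\sum_{j\le J}\frac{1+\log(J/j)}{\sqrt j}+L\sqrt{\frac{sK}\delta}\Big(\sum_{J<j\le3K}\frac1j\Big)^{1/2}\lesssim L\sqrt{\frac{sK\log s}\delta}.
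$$
Dividing by $K$ completes the proof.
\end{proof}

\begin{proposition}[Estimates for one column]\label{prop:1d}
Let $s\ge12$ and $\Lambda\sim\Dens(m)$, where $m\ge C_0s\log^2s\,\log N$ for a sufficiently large absolute constant $C_0$. With probability at least $1-1/m$, we have $\abs\Lambda\le12m$ and the following hold for all $h\in\bbC^N$.
\begin{itemize}
\item[(i)] For every set $S$ with $\abs S\le s$,
\begin{equation}\label{eq:nsp}
\nm{(Dh)|_S}_1\le\tfrac18\nm{Dh}_1+C\nm{\widehat h}_\Lambda .
\end{equation}
\item[(ii)] For every $M\in(0,N]$ and every $g\in\bbC^N$ with $\nm g_\infty\le M/N$ and $\nm{Dg}_1\le sM/N$,
\begin{equation}\label{eq:bv}
\abs{\ip hg}\lesssim\sqrt{\frac{sM^2\log^3s}{m^3}}\,\big(\nm{Dh}_1+\nm{\widehat h}_\Lambda\big)+\nm{\widehat h}_\Lambda .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
If $m\ge N$, then $\Lambda=[N]$, and both estimates follow from Cauchy--Schwarz and Parseval. Assume $m<N$. The expected size of $\Lambda$ is at most $6m$, so $\abs\Lambda\le12m$ except with probability $e^{-2m}$. Apply Lemma \ref{lem:band} with $(I,K,\delta)=([N],N,m/N)$, and also, for each $i\ge1$, with
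$$
K_i=2^im,\qquad I_i=\{k\in[N]:K_i/2<\abs k\le K_i\},\qquad\delta_i=4^{-i}.
$$
The total failure probability is at most $e^{-2m}+1/(8N)+1/(8m)\le1/m$. Put $z=Dh$, so that $\nm{\widehat z}_\Lambda\le2\nm{\widehat h}_\Lambda$.

For (i), let $a$ be the Fourier transform of $\mathbf 1_S\sgn z$. Then $\nm a_\infty\le s$ and $\nm a_2^2\le sN$. Since $sN/m\le N$,
$$
\nm{z|_S}_1\le\frac1N\sum_k\abs{a_k}\abs{\widehat z(k)}\lesssim\sqrt{\frac sm}\Big(\log s\,\sqrt{\log N}\,\nm z_1+\nm{\widehat h}_\Lambda\Big).
$$
This gives \eqref{eq:nsp} when $C_0$ is large.

For (ii), we start from $\abs{\ip hg}\le N^{-1}\sum_k\abs{\widehat h(k)}\abs{\widehat g(k)}$. All frequencies $\abs k\le m$ belong to $\Lambda$, and $\nm{\widehat g}_2\le N\nm g_\infty\le N$. So these frequencies contribute at most $\nm{\widehat h}_\Lambda$.

Fix $i\ge1$, and let $t=\max\{1,\lfloor N/(2K_i)\rfloor\}\ge N/(4K_i)$. For $k\in I_i$ we have $\abs{1-e(-kt/N)}\ge(2/\pi)t\abs{d_k}$. This is trivial if $t=1$, and otherwise follows from $\abs kt/N\le1/2$ and \eqref{eq:dk}. By Parseval,
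$$
\sum_{k\in I_i}\abs{d_k\widehat g(k)}^2\le\frac{\pi^2N}{4t^2}\nm{g-g(\cdot-t)}_2^2\le\frac{\pi^2N}{4t^2}\cdot2\nm g_\infty\cdot t\nm{Dg}_1\le2\pi^2sK_i\frac{M^2}{N^2}.
$$
Also $\abs{d_k\widehat g(k)}\le\nm{Dg}_1\le sM/N$. Hence $a_k=Nd_k\widehat g(k)/(5M)$ satisfies the hypotheses of Lemma \ref{lem:band} on $I_i$. Since $\abs{d_k}\ge2K_i/N$ there,
\begin{align*}
\frac1N\sum_{k\in I_i}\abs{\widehat h(k)}\abs{\widehat g(k)}
&=\frac{5M}{N^2}\sum_{k\in I_i}\frac{\abs{a_k}\abs{\widehat z(k)}}{\abs{d_k}^2}
\le\frac{5M}{4K_i}\cdot\frac1{K_i}\sum_{k\in I_i}\abs{a_k}\abs{\widehat z(k)}\\
&\lesssim2^{-i/2}\frac{M\sqrt s}{m^{3/2}}\Big(\sqrt i\,\log^{3/2}s\,\nm z_1+\nm{\widehat h}_\Lambda\Big).
\end{align*}
Summing over $i$ gives \eqref{eq:bv}.
\end{proof}

\subsection{Necessary conditions}
We use the Rudin--Shapiro signs, given by $r_0=1$, $r_{2l}=r_l$ and $r_{2l+1}=(-1)^lr_l$. When $n$ is a power of two, the polynomial $R_n(\zeta)=\sum_{l<n}r_l\zeta^l$ satisfies \cite{Rudin}
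\begin{equation}\label{eq:RS}
\abs{R_n(\zeta)}\le\sqrt{2n}\qquad\text{for }\abs\zeta=1 .
\end{equation}
Let $w=\lceil N/M_2\rceil\le2N/M_2$, and let $n_2$ be the largest power of two with $n_2\le s_2/12$. Define
$$
v=\sum_{l=0}^{3n_2-1}\rho_l\mathbf 1_{B_l},\qquad B_l=[2lw,(2l+1)w),\qquad\rho_l=r_{l\bmod n_2}.
$$
Since $6n_2w\le N$, the vector $v$ has $6n_2\le s_2$ jumps, at cyclic distance at least $w$ from one another. The next lemma changes the heights of the bars so that a given small family of vertical lines cannot see them.

\begin{lemma}\label{lem:bars}
If $\abs{\Omega_2}\le n_2/48$, there is $b\in\bbR^{3n_2}$ such that $v'=\sum_lb_l\mathbf 1_{B_l}$ satisfies
$$
\widehat{v'}=0\ \text{ on }\Omega_2,\qquad\sum_l\rho_lb_l\ge n_2/2,\qquad\nm b_1\le3n_2/2 .
$$
\end{lemma}

\begin{proof}
Write $n=n_2$ and $Z=\{e(\pm2wk/N):k\in\Omega_2\}$. Let $\Pi$ be the orthogonal projection of $\bbC^n$ onto the span of the vectors $(\zeta^l)_{0\le l<n}$ with $\zeta\in Z$. It is real, since $Z$ is closed under conjugation. Its rank is at most $n/24$, so some row $i$ has $\sum_l\Pi_{il}^2\le1/24$. The Laurent polynomial $\Phi(\zeta)=\sum_l\Pi_{il}\zeta^{l-i}$ equals $1$ on $Z$. Define $b$ by
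$$
\sum_{l=0}^{3n-1}b_l\zeta^l=\zeta^nR_n(\zeta)-\zeta^nR_n(\zeta)\Phi(\zeta).
$$
The right side is a polynomial of degree less than $3n$ which vanishes on $Z$. Hence
$$
\widehat{v'}(k)=\widehat{\mathbf 1_{B_0}}(k)\sum_lb_l\,e(-2wkl/N)=0,\qquad k\in\Omega_2 .
$$
The coefficients of $\zeta^nR_n$ equal $\rho_l$ for $n\le l<2n$ and vanish otherwise. By \eqref{eq:RS} and Parseval, those of $\zeta^nR_n\Phi$ have $\ell^2$ norm at most $\sqrt{n/12}$. Their $\ell^1$ norm is therefore at most $\sqrt{3n}\sqrt{n/12}=n/2$. Both inequalities follow.
\end{proof}

\begin{proposition}[Energy at the missing frequencies]\label{prop:necessary}
Let $u\in\{-1,1\}^N$ and $\abs{\Omega_2}\le n_2/48$. Let $U$ be the set of nonzero $k\in[N]$ such that neither $k$ nor $-k$ lies in $\Omega_1$ modulo $N$. Suppose that a real image $z$ with $\nm{z-u\otimes v}_\infty<1/2$ solves \eqref{eq:P} for some $\xi$ and $\eta$. Then
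\begin{equation}\label{eq:energy}
\sum_{k\in U}\frac{\abs{\widehat{Du}(k)}^2}{k^4}\le\frac{2^{14}}{M_2^2}.
\end{equation}
\end{proposition}

\begin{proof}
Define $h$ by $\widehat h(k)=\widehat u(k)/\abs{d_k}^2$ on $U$ and $\widehat h=0$ elsewhere. It is real, since $U$ is symmetric modulo $N$. With $Q=\sum_{k\in U}\abs{\widehat u(k)}^2/\abs{d_k}^2$, Parseval gives
$$
\ip hu=Q/N,\qquad\nm{Dh}_1\le\sqrt N\nm{Dh}_2=\sqrt Q .
$$
Take $v'$ from Lemma \ref{lem:bars}. The transform of $h\otimes v'$ vanishes on $\Omega$, so $z_\varepsilon=z-\varepsilon\,h\otimes v'$ is feasible. For $\varepsilon>0$,
$$
\nm{D_1z_\varepsilon}_1-\nm{D_1z}_1\le\varepsilon w\nm b_1\nm{Dh}_1\le\tfrac32\varepsilon n_2w\sqrt Q .
$$
The image $D_2(h\otimes v')=h\otimes Dv'$ is supported on the columns indexed by jumps of $v$. There $u\otimes Dv$ has entries $\pm1$, and $D_2z$ has the same signs because $\nm{z-u\otimes v}_\infty<1/2$. So for small $\varepsilon>0$,
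$$
\nm{D_2z_\varepsilon}_1-\nm{D_2z}_1=-\varepsilon\ip hu\ip{Dv'}{Dv}=-\frac{2\varepsilon Q}N\sum_l\rho_lb_l\le-\frac{\varepsilon n_2Q}N .
$$
Minimality of $z$ forces $\sqrt Q\le3wN/2\le3N^2/M_2$. On the other hand, by \eqref{eq:dk},
$$
Q=\sum_{k\in U}\frac{\abs{\widehat{Du}(k)}^2}{\abs{d_k}^4}\ge\Big(\frac N{2\pi}\Big)^4\sum_{k\in U}\frac{\abs{\widehat{Du}(k)}^2}{k^4}.
$$
Since $9(2\pi)^4<2^{14}$, the claim follows.
\end{proof}

\subsection{Proofs of the results of Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Suppose first that $M_2\ge\max\{s_1,2^{13}\}$. Let $n$ be the largest power of two not exceeding $\min\{s_1/2,2^{-11}M_2\}$, and put
$$
W=\lfloor N/n\rfloor,\qquad K=\big\lfloor(nM_2^2)^{1/3}/32\big\rfloor .
$$
Then $n\ge\max\{4,2^{-12}s_1\}$, $4n\le K\le N/32$ and $K\gtrsim\kappa_1$.

Let $u=r_l$ on $[lW,(l+1)W)$ for $0\le l\le n-2$, and $u=r_{n-1}$ on $[(n-1)W,N)$. This vector has at most $n$ jumps, at cyclic distance at least $W\ge N/(2n)\ge N/M_1$. Hence $x=u\otimes v$ belongs to $\cX$.

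We need two facts about $Du$. First, $r_{2l+1}\ne r_{2l}$ for odd $l$, so $u$ has at least $n/4$ jumps and $\nm{Du}_2^2\ge n$. Second, with $\zeta=e(-kW/N)$, \eqref{eq:RS} gives
$$
\abs{\widehat{Du}(k)}=\abs{(1-\zeta)R_n(\zeta)+r_{n-1}(\zeta^n-1)}\le2\sqrt{2n}+2\le4\sqrt n .
$$

Let $F(\theta)=\sum_{\abs k<K}(1-\abs k/K)e(k\theta)$ be the Fej\'er kernel. It satisfies $F(0)=K$ and $0\le F(\theta)\le1/(4K\tor\theta^2)$. For a fixed jump $t$ of $u$, the sum of $F((t-t')/N)$ over the other jumps $t'$ is at most
$$
2\sum_{l\ge1}\frac{(2n)^2}{4Kl^2}\le\frac{4n^2}K\le\frac K4 .
$$
Therefore
$$
\sum_{\abs k<K}\abs{\widehat{Du}(k)}^2\ge\sum_{t,t'}Du(t)\,Du(t')\,F\Big(\frac{t-t'}N\Big)\ge\frac{3K}4\nm{Du}_2^2\ge\frac{3Kn}4 .
$$

Now let $\abs{\Omega_1}\le K/128$ and $\abs{\Omega_2}\le n_2/48$, which is the case under the hypotheses of (a) if $c$ is small. We have $\widehat{Du}(0)=0$, and the frequencies in $\pm\Omega_1$ contribute at most $2\abs{\Omega_1}\cdot16n\le Kn/4$ to the sum over $\abs k<K$. Hence
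$$
\sum_{k\in U}\frac{\abs{\widehat{Du}(k)}^2}{k^4}>\frac{Kn/2}{K^4}\ge\frac{2^{14}}{M_2^2}.
$$
By Proposition \ref{prop:necessary}, no real $z$ with $\nm{z-x}_\infty<1/2$ solves \eqref{eq:P}.

Next suppose that $s_1\le M_2<2^{13}$. Then $\kappa_1,s_2<2^{13}$, so $c\le2^{-13}$ forces $\Omega_1=\Omega_2=\emptyset$. Take $x=\mathbf 1\otimes v$. Any $z$ with $\nm{z-x}_\infty<1/2$ is nonconstant. Replacing it by its mean preserves feasibility and lowers the objective.

This proves (a) whenever $M_2\ge s_1$. By transposition, the exchanged statement holds whenever $M_1\ge s_2$. Finally, if $M_2<s_1$, then $\kappa_1=s_1$ and $M_1\ge s_1>M_2\ge s_2$. The exchanged statement covers all pairs with $\abs{\Omega_1}\le cs_1$ and $\abs{\Omega_2}\le c\kappa_2$, which suffices because $\kappa_2\ge s_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
We work on the event of Proposition \ref{prop:1d} for $\Lambda=\Omega_1$ and $s=s_1$. Let $h=x^\sharp-x$ and $x'\in\cX$. Since $x$ is feasible, $\nm{x^\sharp}_{TV}\le\nm x_{TV}$, and so
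\begin{equation}\label{eq:opt}
\nm{x'+h}_{TV}\le\nm{x'}_{TV}+2\nm{x-x'}_{TV}.
\end{equation}
As in \cite{Poon}, Parseval's identity in the second variable relates the lines to the columns:
\begin{equation}\label{eq:noise}
\sum_j\nm{\widehat{h_j}}_{\Omega_1}\le\Big(N\sum_j\nm{\widehat{h_j}}_{\Omega_1}^2\Big)^{1/2}=\nm{\widehat h}_{\Omega_1\times[N]}\le2\eta .
\end{equation}
If $S_j$ is the set of jumps of $x_j'$, then $\nm{D(x_j'+h_j)}_1\ge\nm{Dx_j'}_1+\nm{Dh_j}_1-2\nm{(Dh_j)|_{S_j}}_1$. Summing over $j$ and using \eqref{eq:nsp} and \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:col}
\nm{D_1(x'+h)}_1\ge\nm{D_1x'}_1+\tfrac34\nm{D_1h}_1-C\eta .
\end{equation}

In case (b), let $g$ be given by Lemma \ref{lem:cert} for $x'$. Apply \eqref{eq:bv} to $h_j$ and $g_j/600$, with $M=M_2$. If the constant in the condition on $m_1$ is large enough, this gives
$$
\abs{\ip{h_j}{g_j}}\le\tfrac14\nm{Dh_j}_1+C\nm{\widehat{h_j}}_{\Omega_1}.
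$$
By \eqref{eq:subgrad} and \eqref{eq:noise},
\begin{equation}\label{eq:row}
\nm{D_2(x'+h)}_1\ge\nm{D_2x'}_1-\tfrac14\nm{D_1h}_1-C\eta .
\end{equation}
In case (c), we also impose the event of Proposition \ref{prop:1d} for $\Omega_2$ and $s_2$. Then \eqref{eq:row} follows from the transpose of \eqref{eq:col}.

Adding \eqref{eq:col} and \eqref{eq:row}, comparing with \eqref{eq:opt}, and taking the infimum over $x'$ gives $\nm{D_1h}_1\lesssim\eta+\sigma(x)$. Since $0\in\Omega_1$,
$$
N^{-1/2}\nm h_2\le\sum_j\nm{h_j}_\infty\le\sum_j\Big(\nm{Dh_j}_1+\frac{\abs{\widehat{h_j}(0)}}N\Big)\le\nm{D_1h}_1+\frac{2\eta}N .
$$
This proves \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:checker}]
Let $\Omega_1=\Omega_2=\{-1,0,1\}$. Each row or column $f$ of a feasible image shares its coefficients at $0$ and $\pm1$ with the corresponding row or column $\pm u_0$ of $x$. Hence
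$$
\nm{Df}_1\ge\Big|\sum_tDf(t)\cos(2\pi t/N)\Big|=4=\nm{Du_0}_1 .
$$
Equality forces $Df$ to be supported on $\{0,N/2\}$, and the three coefficients then determine $f$. This proves the first claim.

For the second, let $\Omega_1=\{k_1,\dots,k_m\}$ and $\Omega_2=\emptyset$. If $h$ is real and $\widehat h=0$ on $\Omega_1\cup\{0\}$, then $(u_0+h)\otimes u_0$ is feasible, with total variation $N\nm{D(u_0+h)}_1+4\nm{u_0+h}_1$. Since $h=0$ is optimal, there is $p\in\bbR^N$ with $\nm p_\infty\le1$ and $p(0)=1$ such that the spectrum of $ND^*p+4u_0$ lies in $\{0\}\cup\pm\Omega_1$.

Put $P(t)=p(t)-4\tor{t/N}$. Then $ND^*P=ND^*p+4u_0$. So $P(t)=\sum_k\gamma_ke(kt/N)$ has its spectrum in the same set, and $\abs{\gamma_k}\le\nm P_\infty\le3$. For every integer $t$,
\begin{equation}\label{eq:bohr}
8\tor{t/N}\le2P(0)-P(t)-P(-t)=4\sum_k\gamma_k\sin^2(\pi kt/N)\le240\sum_{l=1}^m\tor{k_lt/N}^2 .
\end{equation}

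Let $d=m+1$, and let $\mathbf e$ be the first coordinate vector of $\bbR^d$. Consider the lattice
$$
\cL=\bbZ^d+\bbZ\cdot(1,k_1,\dots,k_m)/N,
$$
which has covolume $1/N$. Every $y\in\cL$ satisfies $\abs{\ip y{\mathbf e}}\le30\nm y_2^2$. This follows from \eqref{eq:bohr} if $\nm y_2<1/2$, and is trivial otherwise. Moreover, $\ip y{\mathbf e}=0$ implies $y\in\bbZ^d$.

Let $y_1,\dots,y_d\in\cL$ be linearly independent vectors attaining the Euclidean successive minima $\lambda_1\le\dots\le\lambda_d$. Minkowski's second theorem \cite{Cassels} gives $\lambda_1\cdots\lambda_d\le d^{d/2}/N$. We shall prove that
\begin{equation}\label{eq:double}
N\le B^{2^d},\qquad B=30\,d^{d+1},
\end{equation}
which implies the claim. If $\lambda_1\ge1$, then $N\le d^{d/2}$ and we are done. So assume $\lambda_1<1$, in which case $\ip{y_1}{\mathbf e}\ne0$.

Let $\alpha_i>0$ be the length of the projection of $\mathbf e$ onto $V_i=\mathrm{span}(y_1,\dots,y_i)$. For $i<d$, the dual lattice $\cL^*\subset\bbZ^d$ meets $V_i^\perp$ in a lattice $\Gamma$ of rank $d-i$, and
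$$
\mathrm{covol}(\Gamma)=\frac{\mathrm{covol}(\cL\cap V_i)}{\mathrm{covol}(\cL)}\le N\lambda_1\cdots\lambda_i\le\frac{d^{d/2}}{\lambda_{i+1}\cdots\lambda_d}.
$$
The integer lattice $\Gamma+\bbZ\mathbf e$ has covolume $\alpha_i\,\mathrm{covol}(\Gamma)\ge1$. Thus $\alpha_i\ge d^{-d/2}\lambda_{i+1}\cdots\lambda_d$. This also holds for $i=d$, where $\alpha_d=1$ and the product is empty.

In the other direction, $\abs{\det(y_1,\dots,y_d)}\ge1/N$. So the distance from $y_j$ to the span of the other vectors is at least $(N\prod_{l\ne j}\lambda_l)^{-1}\ge d^{-d/2}\lambda_j$. The basis $y_1^*,\dots,y_i^*$ of $V_i$ dual to $y_1,\dots,y_i$ therefore has $\nm{y_j^*}_2\le d^{d/2}/\lambda_j$, and
$$
\alpha_i=\Big\|\sum_{j\le i}\ip{y_j}{\mathbf e}\,y_j^*\Big\|_2\le30\,d^{1+d/2}\lambda_i .
$$

Put $\beta_i=\lambda_i\cdots\lambda_d/B$ and $\beta_{d+1}=1/B$. The two bounds on $\alpha_i$ give $\lambda_i\ge\beta_{i+1}$, and hence $\beta_i\ge\beta_{i+1}^2$. So $B^{-2^d}\le\beta_1\le1/N$, which is \eqref{eq:double}.
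\end{proof}

\section{Conclusion}
We have determined, up to $\log$ factors, which numbers of horizontal and vertical Fourier lines allow anisotropic total variation to recover all images of given sparsity and separation. The second family of lines is not needed to identify the image, but omitting it can raise the number of lines by a power of $N$, unless the differences along the lines are given a small weight. We have not decided whether the factor $\log s_1$ in the leading term of Theorem \ref{thm:main}(b) is necessary. For fixed sparsity and separation, our bounds also leave the dependence on $N$ between $\log\log N$ and $\log N$.

\end{document}
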